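# Additive Substationarity in Spatial Point Processes: Estimation from One Pattern and the Critical Mixing Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies when a superposition of substationary spatial point processes (SPPs) on $\mathbb R^d$ can be estimated from a single pattern. There are finitely many independent components with uniformly bounded local mean counts. Their number, linear subspaces and distributions are unknown, and their sum need not be invariant under any shift. For each component, the strong mixing coefficient between a ball of fixed radius $\ell$ and the exterior of the concentric ball of radius $m$ is assumed to be $O(m^{-a})$. We prove that the critical exponent is $d-2$. If $a>d-2$, an explicit procedure is strongly consistent for the mean measure and for the distribution in every ball of radius $\ell$. It recovers the entire distribution if this condition holds for every $\ell$. If $0<a<d-2$, even the intensity of a two-component model cannot be estimated consistently. The boundary case is left open. In the plane every polynomial rate therefore suffices. There, under bounded second moments, we also recover the number of directional trends in the intensity, the trends up to constants, and their directions with error $o(1/R)$ in a window of radius $R$.

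## 1 Introduction

This article addresses the estimation of additive models built from substationary SPPs. Zhang and Mateu [19] call an SPP substationary if its distribution is invariant under the shifts in a linear subspace. They prove that a kernel estimator of the intensity is consistent when the subspace is known, and they study an estimator of the subspace by simulation. They close by proposing sums of several substationary components as a model for patterns without any invariance, and they leave its analysis open.

Such a model is natural when events have several causes. One kind of wildfire may vary with latitude, another with distance from a coast, and a third with distance from a highway. Each kind may cluster in its own way. The difficulty is that adding the components destroys replication. A substationary SPP repeats its local distribution along a line, whereas in a superposition the distribution near a given site may occur nowhere else. Without replication one meets the ambiguity noted by Bartlett [3]: the same pattern can be explained by a varying intensity or by clustering.

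The usual remedies restrict the model or enlarge the data. Second-order intensity-reweighted stationarity [2] makes the pair correlation shift invariant, and it is commonly combined with a parametric intensity [18]. Superpositions have been fitted with parametric components [4], and additive intensities with replicated patterns [10]. The closest statistical results concern projection pursuit [9]. Goldenshluger and Lepski [11] estimate additive multi-index functions with unknown directions, and Lepski and Serdyukova [16] treat one unknown direction. Both estimate a smooth mean in Gaussian white noise whose level tends to zero. Here the noise is dependent, its level is fixed, and its distribution changes with location and is itself to be estimated. We know of no earlier consistency theorem for this problem.

We consider finite sums of independent substationary components with uniformly bounded local mean counts. Each has mixing rate $O(m^{-a})$ at a radius $\ell$, in the sense of (1) below. There are three main results.

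* If $a>d-2$, one pattern determines the mean measure and the distribution in every ball of radius $\ell$. If this holds for all $\ell$, it determines the entire distribution (Theorem 5). The estimator uses no knowledge of $a$, of the subspaces, or of the number of components.
* If $0<a<d-2$, no consistent estimator of the intensity exists. This remains true with two components, one Poisson and the other with known distribution (Theorem 6).
* In the plane, for any $a>0$ and with bounded second moments, the directional trends can be counted and separated, and their directions can be estimated with error $o(1/R)$ (Theorem 7).

For comparison, the classical central limit theorem for a coefficient of this type asks for $o(m^{-d})$ [5]. In the plane, our condition allows arbitrarily slow polynomial decay.

Several ingredients come from earlier work. Sums of ridge functions are annihilated by products of directional derivatives [8]. We use a multiplicative form of this fact, which leads to averages over parallelepipeds like those of Gowers [12]. Unknown directions are handled by comparing pairs of candidate models, as in [6, 11, 13]. The main step is a law of large numbers that is uniform over all directions. Its exponent $d-2$ comes from a maximal inequality for substationary random fields, which we prove by Córdoba's $L^2$ method for the Kakeya problem [7].

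Section 2 fixes notation. Section 3 defines additive substationarity and proves the uniform law of large numbers. Section 4 constructs the estimators, and Section 5 shows that the exponent is sharp. Section 6 applies the results to planar patterns. Section 7 discusses what remains open.

## 2 Spatial Point Processes

An SPP on $\mathbb R^d$, $d\ge2$, is a random locally finite counting measure $N$. Its mean measure is $\mu(A)=\mathrm E N(A)$. We write $B(s,r)$ for an open ball, and we observe $N$ in $B(0,R)$.

Let $\mathscr F_\ell$ be the set of nonnegative Lipschitz functions vanishing outside $B(0,\ell)$. For $f\in\mathscr F_\ell$, put
$$
Y_f(s)=\exp\Big\{-\int f(x-s)N(dx)\Big\},\qquad G_f(s)=\mathrm EY_f(s),\qquad \lambda_f(s)=\int f(x-s)\mu(dx).
$$
Thus $G_f$ is the Laplace functional and $\lambda_f$ is a smoothed intensity. The values $\lambda_f(s)$ determine $\mu$. Distributions of SPPs on an open set $D$ converge weakly to a given distribution, for the vague topology, if and only if their Laplace functionals converge to its Laplace functional at every nonnegative $f\in C_c(D)$ [14, Chapter 4].

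We measure dependence by
$$
\alpha_N(\ell,m)=\sup_{s}\ \sup_{U,V}|\mathrm P(U\cap V)-\mathrm P(U)\mathrm P(V)|,\tag{1}
$$
where $U$ is determined by the points in $B(s,\ell)$ and $V$ by the points outside $B(s,m)$. Suppose that $Y\in[0,1]$ is determined by the former points and that $\mathcal G$ is a $\sigma$-field determined by the latter. Then
$$
\mathrm E|\mathrm E(Y\mid\mathcal G)-\mathrm EY|\le2\alpha_N(\ell,m).\tag{2}
$$
Indeed, the left side is $2\,\mathrm{Cov}(Y,1_V)$ with $V=\{\mathrm E(Y\mid\mathcal G)>\mathrm EY\}$, and $Y=\int_0^11\{Y>y\}dy$.

We use three further standard facts.

* *Azuma's inequality* [1]. Martingale differences with $|X_q|\le\pi_q$ satisfy $\mathrm P(|\sum X_q|>x)\le2\exp\{-x^2/(2\sum\pi_q^2)\}$.
* *The Mecke equation* [15, Theorem 4.1]. A Poisson process $\Xi$ with $\sigma$-finite mean measure $\Lambda$ satisfies $\mathrm E\sum_{x\in\Xi}\varphi(x,\Xi)=\int\mathrm E\varphi(x,\Xi+\delta_x)\Lambda(dx)$ for measurable $\varphi\ge0$.
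* *Wiener's theorem* [17, Chapter 9]. If $f\in L^1$ has a Fourier transform without zeros, $\varphi$ is bounded, and $f*\varphi=0$, then $\varphi=0$ almost everywhere.

## 3 Additive Substationarity

This section defines the model and establishes the properties needed for estimation. Substationarity is always meant in the strong sense of [19].

**Definition 1.** An SPP is *substationary* in a linear subspace $\mathcal L$ if its distribution is invariant under every shift in $\mathcal L$.

**Definition 2.** An SPP is *additively substationary* if $N=N_1+\dots+N_J$, where the $N_j$ are independent and each is substationary in some $\mathcal L_j\ne\{0\}$. It belongs to the class $\mathscr A(\ell,a)$ if, in addition,
$$
\sup_s\mu(B(s,1))<\infty\qquad\text{and}\qquad\alpha_{N_j}(\ell,m)=O(m^{-a}),\quad j=1,\dots,J.
$$

*Example 1:* Let $N_j$ be a Poisson cluster process whose parent intensity is bounded and constant along $\mathcal L_j$. Suppose that cluster sizes have a finite second moment and that displacements are independent copies of a vector $X$ with $\mathrm P(|X|>m)=O(m^{-a})$. The expected number of clusters with a point in $B(s,\ell)$ and a point outside $B(s,m)$ is $O(m^{-a})$. Only these clusters create dependence between the two regions. Hence independent sums of such processes belong to $\mathscr A(\ell,a)$ for every $\ell$.

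Let $N\in\mathscr A(\ell,a)$, and fix unit vectors $v_j\in\mathcal L_j$ and $f\in\mathscr F_\ell$. We drop the subscript $f$ when it is clear, and write $Y_j$ and $G_j$ for the quantities associated with $N_j$. Constants $C$ may depend on $d$, $\ell$, $a$, the components, and an upper bound for the Lipschitz constant of $f$. They do not depend on the location $s$.

By independence, $G=\prod_jG_j$. By substationarity, $G_j$ is constant along $v_j$. The bound on $\mu$ makes $G_j$ Lipschitz and, by Jensen's inequality, bounded away from zero. Therefore
$$
-C\le\log G_j\le0,\qquad|\log G_j(s)-\log G_j(s')|\le C|s-s'|.\tag{3}
$$

We first express $G(s)$ through values of $G$ at distant sites. Let $t\ge1$, let $0<h\le1$, and let $\mathbf e=(e_1,\dots,e_n)$ be unit vectors. Write $\langle\cdot\rangle$ for the average over $x$ uniform on $B(0,h)$ and $\tau$ uniform on $[-t,t]^n$. The vertices of a parallelepiped are
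$$
s_I=s+x+\sum_{i\in I}\tau_ie_i,\qquad I\subseteq\{1,\dots,n\}.
$$
For a function $\varphi$, define
$$
A_1(\mathbf e;\varphi)=\Big\langle\prod_{|I|\text{ odd}}\varphi(s_I)\Big\rangle,\qquad
A_0(\mathbf e;\varphi)=\Big\langle\prod_{|I|\text{ even},\ I\ne\emptyset}\varphi(s_I)\Big\rangle .
$$
We say that $\mathbf e$ *covers* the model if every $v_j$ is within $t^{-2}$ of some $e_i$. The remaining entries of $\mathbf e$ may be arbitrary.

**Theorem 1.** *Let $N\in\mathscr A(\ell,a)$. Then $A_0(\mathbf e;G)\ge\exp(-C2^n)$. If $\mathbf e$ covers the model, then*
$$
\Big|\log\frac{A_1(\mathbf e;G)}{A_0(\mathbf e;G)}-\log G(s)\Big|\le C\Big(h+\frac{2^n}t\Big).
$$

**Proof:** The first claim follows from (3). For the second, fix $j$ and choose $i$ with $|e_i-v_j|\le t^{-2}$. If $i\notin I$, then $s_{I\cup\{i\}}-s_I$ is within $1/t$ of the line $\mathbb Rv_j$. The two sets have opposite parity, so pairing them gives
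$$
\Big|\sum_I(-1)^{|I|}\log G_j(s_I)\Big|\le C2^n/t .
$$
Sum over $j$, and replace $\log G(s+x)$ by $\log G(s)$ at a cost of $Ch$. For every $(x,\tau)$, the integrand of $A_1$ then equals $G(s)$ times the integrand of $A_0$, up to a factor $\exp\{\pm C(h+2^n/t)\}$. Averaging gives the claim. $\diamondsuit$

To use Theorem 1, we must replace $G$ by the observable field $Y$ for all $\mathbf e$ at once. There are about $t^{d-1}$ distinguishable rays of length $t$ through a site, so a union bound over rays suggests the condition $a>d-1$. The next theorem saves one power of $t$. The reason is that an exceptional ray of a substationary field must recur along the invariant line, and these rays cannot overlap much.

**Theorem 2.** *Let $W$ be a jointly measurable random field on $\mathbb R^d$ with $0\le W\le1$ and $\mathrm EW(s)\le\sigma$ for all $s$. Suppose that the distribution of the random measure $W(s)ds$ is invariant under shifts along a unit vector $v$. For an integer $T\ge2$, put*
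$$
\overline W(s)=\int_{B(s,1)}W(x)dx,\qquad M=\sup_{|e|=1}\frac1T\int_0^T\overline W(re)dr .
$$
*Then $\mathrm EM^2\le C\sigma T^{d-2}\log^2T$, where $C$ depends only on $d$.*

**Proof:** We first reduce the problem to the plane. For $(z,y)\in\mathbb R^2$, let
$$
F(z,y)=\sup_{u\perp v,\ |u|=1}\int_{B(zv+yu,2)}W(x)dx .
$$
The function $F$ is continuous and bounded by $C$. The union of the balls in its definition has volume at most $C(1+|y|)^{d-2}$. Hence
$$
\mathrm EF(z,y)^2\le C\sigma T^{d-2}\qquad\text{for }|y|\le4T.\tag{4}
$$
Write $e=v\cos\phi+u\sin\phi$ with $u\perp v$ and $0\le\phi\le\pi$. Let $Q(i,\phi)$ be the planar rectangle of length $T$ and width one whose central segment starts at $(i,0)$ in the direction $(\cos\phi,\sin\phi)$. Then
$$
\int_0^T\overline W(iv+re)dr\le\int_{Q(i,\phi)}F .
$$
If $T\sin\phi\le1$, then $Q(0,\phi)\subseteq[-2T,2T]\times[-2,2]$. By (4) and the Cauchy–Schwarz inequality, these directions contribute at most $C\sigma T^{d-2}$ to $\mathrm EM^2$.

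Divide the other directions into the classes $H/2<T\sin\phi\le H$, where $H=2,4,8,\dots$ and $H<2T$. Fix $H$, choose any angles $\phi_1,\dots,\phi_T$ in its class, and put $Q_i=Q(i,\phi_i)$. All these rectangles lie in $D_H=[-2T,3T]\times[-2H,2H]$.

The section of $Q_i$ at height $y$ lies in an interval of length $\omega=2T/H$ centered at $i+y\cot\phi_i$. Thus $Q_i$ and $Q_{i'}$ can meet at height $y$ only if
$$
|i-i'+y(\cot\phi_i-\cot\phi_{i'})|\le\omega.\tag{5}
$$
Suppose that $|i-i'|\ge2\omega$ and that (5) holds for some $|y|\le2H$. Then $|\cot\phi_i-\cot\phi_{i'}|\ge|i-i'|/(4H)$. The solutions of (5) therefore form an interval of length at most $8\omega H/|i-i'|$, and $|Q_i\cap Q_{i'}|\le8\omega^2H/|i-i'|$. For closer pairs we use $|Q_i\cap Q_{i'}|\le T$. In both cases,
$$
|Q_i\cap Q_{i'}|\le\frac{CT^2}{H(1+|i-i'|)} .
$$
The Gram matrix of the indicators $1_{Q_i}$ thus has row sums, and hence operator norm, at most $CT^2H^{-1}\log T$. It follows that
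$$
\sum_{i=1}^T\Big(\frac1T\int_{Q_i}F\Big)^2\le\frac{C\log T}H\int_{D_H}F^2.\tag{6}
$$

Let $M_H(i)$ be the supremum of $T^{-1}\int_0^T\overline W(iv+re)dr$ over the class $H$. Since the angles were arbitrary, the right side of (6) bounds $\sum_iM_H(i)^2$. By invariance, each $M_H(i)$ has the distribution of $M_H(0)$. Taking expectations and using (4) gives $\mathrm EM_H(0)^2\le C\sigma T^{d-2}\log T$. There are $O(\log T)$ classes, and the theorem follows. $\diamondsuit$

Let $\Theta_t$ be a $t^{-2}$-net of the unit sphere with at most $Ct^{2d}$ elements.

**Theorem 3.** *Let $N\in\mathscr A(\ell,a)$ with $a>d-2$, and put $\gamma=(a-d+2)/(a+8)$. There is $t_0$ such that the following holds for all $t\ge t_0$, $2^n\le\sqrt{\log t}$, $0<h\le1$, $s\in\mathbb R^d$ and $f\in\mathscr F_\ell$. With probability at least $1-t^{-\gamma}$,*
$$
\max_{\mathbf e\in\Theta_t^n}\ \max_{i=0,1}|A_i(\mathbf e;Y)-A_i(\mathbf e;G)|\le h^{-d}t^{-\gamma/4}.
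$$

**Proof:** Translating the process does not change the constants in the assumptions, so we take $s=0$. Put $m=t^{1-\gamma}$, and assume that $m\ge\ell$.

*Step 1: ordering the vertices.* If $w$ is uniform on the sphere, then $|e\cdot w|<\delta$ with probability at most $C\delta$. Hence, for every $\mathbf e$, some unit vector $w$ satisfies $|e_i\cdot w|\ge2c/n$ for all $i$, where $c>0$ depends only on $d$. Let $\mathcal W$ be a $c/n$-net of the sphere with at most $Cn^d$ elements. Assign to each $\mathbf e$ a vector $w\in\mathcal W$ with $\min_i|e_i\cdot w|\ge c/n$.

Call $z_I=s_I\cdot w$ the height of a vertex. Under $\langle\cdot\rangle$, each $z_I$ with $I\ne\emptyset$ has a density bounded by $Cn/t$, and so does each $z_I-z_{I'}$ with $I\ne I'$. Let $\Gamma$ be the set of $(x,\tau)$ for which all heights differ by more than $2m$. Restricting the averages to $\Gamma$ changes them by at most $C4^nnt^{-\gamma}$.

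For a given $w$, let $\mathcal F_z$ be generated by the restrictions of all components to $\{y:y\cdot w\le z\}$. Put
$$
\widetilde Y_j(y)=\mathrm E\{Y_j(y)\mid\mathcal F_{y\cdot w-m}\},\qquad W_j(y)=|\widetilde Y_j(y)-G_j(y)| .
$$
By independence, only $N_j$ matters in this conditioning. The distribution of the shifted pattern $N_j-y$ depends only on the projection of $y$ onto $v_j^\perp$. Since Radon–Nikodym derivatives can be chosen measurably in a parameter, we may take $\widetilde Y_j(y)$ to be a measurable $[0,1]$-valued function of this projection and of the restriction of $N_j-y$ to $\{x:x\cdot w\le-m\}$.

With this choice, $W_j$ is jointly measurable and its distribution is invariant along $v_j$. By (2), $\mathrm EW_j(y)\le Cm^{-a}$. Independence also shows that $\widetilde Y=\prod_j\widetilde Y_j$ satisfies
$$
\widetilde Y(y)=\mathrm E\{Y(y)\mid\mathcal F_{y\cdot w-m}\},\qquad|\widetilde Y-G|\le\sum_jW_j .
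$$

Let $\mathcal I$ be the family of sets in $A_0$ or in $A_1$. On $\Gamma$, telescoping in the order of height gives
$$
\prod_{I\in\mathcal I}Y(s_I)-\prod_{I\in\mathcal I}G(s_I)
=\sum_{I\in\mathcal I}c_I(Y-\widetilde Y)(s_I)+\sum_{I\in\mathcal I}c_I(\widetilde Y-G)(s_I).\tag{7}
$$
Here $c_I$ is the product of $Y$ over the lower vertices of $\mathcal I$ and of $G$ over the higher ones. It lies in $[0,1]$ and is $\mathcal F_{z_I-m}$-measurable.

*Step 2: the first sum in (7).* Fix $\mathbf e$ and $I$. For $q\in\mathbb Z$, let
$$
X_q=\big\langle1_\Gamma\,1\{qm\le z_I<(q+1)m\}\,c_I(Y-\widetilde Y)(s_I)\big\rangle .
$$
Then $X_q$ is $\mathcal F_{(q+2)m}$-measurable, and Fubini's theorem gives $\mathrm E(X_q\mid\mathcal F_{(q-1)m})=0$. Each residue class modulo three is therefore a finite sequence of martingale differences.

We have $|X_q|\le\pi_q$, where $\pi_q=\langle1\{qm\le z_I<(q+1)m\}\rangle$. These numbers sum to one, so $\sum\pi_q^2\le\max\pi_q\le Cnt^{-\gamma}$. Azuma's inequality yields
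$$
\mathrm P\Big(\Big|\sum_qX_q\Big|>3t^{-\gamma/3}\Big)\le6\exp\{-t^{\gamma/3}/(Cn)\}.
$$
There are at most $2^n(Ct^{2d})^n$ pairs $(\mathbf e,I)$. Outside an event whose probability decays faster than any power of $t$, the first sum in (7) thus contributes at most $3\cdot2^nt^{-\gamma/3}$ for every $\mathbf e$.

*Step 3: the second sum in (7).* The fields $W_j$ depend on $\mathbf e$ only through $w$. Apply Theorem 2 to each of these $J|\mathcal W|$ fields, with $T=\lceil nt\rceil$. Since $a(1-\gamma)-(d-2)=8\gamma$, each maximal average satisfies $\mathrm EM^2\le t^{-8\gamma+o(1)}$. With probability at least $1-t^{-4\gamma+o(1)}$, all of them are at most $t^{-2\gamma}$. We work on this event.

Fix $I\ne\emptyset$, and put $Z=\sum_{i\in I}\tau_ie_i$. Under $\langle\cdot\rangle$, the variable $r=\max_{i\in I}|\tau_i|/t$ has a density on $[0,1]$ bounded by $n$, and it is independent of $y=Z/r$. Moreover, $|Z|\le|y|\le T$, and
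$$
\langle1\{|y|<m\}\rangle\le\langle1\{|Z|<m\}\rangle\le m/t .
$$
For $|y|\ge m$, we have $\int_0^1\overline W_j(ry)dr\le TM/m$. Averaging first over $x$ and then over $r$ gives
$$
\langle W_j(s_I)\rangle\le Ch^{-d}\langle\overline W_j(Z)\rangle\le Ch^{-d}\Big(\frac mt+\frac{nTM}m\Big)\le Ch^{-d}n^2t^{-\gamma}.
$$
This holds simultaneously for all $\mathbf e$, $I$ and $j$.

The three steps give a total error of at most $h^{-d}t^{-\gamma/3+o(1)}$. No bound depended on $f$ or $s$, so the theorem follows. $\diamondsuit$

## 4 Estimation

Theorems 1 and 3 suggest estimating $G_f(s)$ by
$$
\widehat G_{\mathbf e}=\min\Big\{1,\frac{A_1(\mathbf e;Y_f)}{A_0(\mathbf e;Y_f)}\Big\}.
$$

*Example 2:* In the plane, let $\mathbf e$ consist of the two coordinate directions, and ignore the small displacement $x$. The ratio is then the mean of $Y_f$ along the row through $s$, times its mean along the column through $s$, divided by its mean over the square. This is the usual fitted value in a contingency table under independence.

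Since the directions are unknown, we combine all candidates. Take $R$ to be a power of two, rounding it down otherwise. Put $t=\sqrt R$ and $k=\lfloor\frac14\log_2\log t\rfloor$, and define
$$
\widehat G_f(s)=\min_{\mathbf e\in\Theta_t^k}\ \max_{\mathbf e'\in\Theta_t^k}\widehat G_{(\mathbf e,\mathbf e')},\tag{8}
$$
where $(\mathbf e,\mathbf e')$ is the concatenated list of $n=2k$ directions. For large $R$ and $|s|\le R/2$, this uses only points in $B(0,R)$. We set it equal to one if $k<1$ or if it would require points outside the window.

**Theorem 4.** *Let $N\in\mathscr A(\ell,a)$ with $a>d-2$. For all sufficiently large $R$,*
$$
\mathrm P\Big\{|\widehat G_f(s)-G_f(s)|>C\big(h+h^{-d}R^{-\gamma/10}\big)\Big\}\le R^{-\gamma/2}.
$$
*The bound is uniform over $|s|\le R/2$, $0<h\le1$, and $f\in\mathscr F_\ell$ with a given bound on the Lipschitz constant.*

**Proof:** We may assume that $h^{-d}t^{-\gamma/5}\le1$, since otherwise the claim is trivial. Note that $2^n\le\sqrt{\log t}$, and work on the event of Theorem 3. The errors in $A_0$ and $A_1$ are at most $h^{-d}t^{-\gamma/4}\le t^{-\gamma/20}$, whereas $A_0(\mathbf e;G)\ge t^{-o(1)}$. By Theorem 1, every covering list in $\Theta_t^n$ therefore gives an estimate within $C(h+h^{-d}t^{-\gamma/5})$ of $G_f(s)$.

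For large $R$ we have $k\ge J$, so some $\mathbf e^*\in\Theta_t^k$ covers the model. Now
$$
\min_{\mathbf e}\widehat G_{(\mathbf e,\mathbf e^*)}\le\widehat G_f(s)\le\max_{\mathbf e'}\widehat G_{(\mathbf e^*,\mathbf e')},
$$
and every list on either side is covering. $\diamondsuit$

If a lower bound for $a$ exceeding $d-2$ is known, a small negative power of $R$ as $h$ gives a polynomial rate. To avoid using such knowledge, we take from now on
$$
h=(\log R)^{-2},\qquad\varepsilon=(\log R)^{-1},\qquad\widehat\lambda_f(s)=-\varepsilon^{-1}\log\widehat G_{\varepsilon f}(s).\tag{9}
$$

To estimate a distribution, let $D$ be a ball with center $s$, or let $D=\mathbb R^d$ and $s=0$. Fix nonnegative Lipschitz functions $f_1,f_2,\dots$ in $C_c(D-s)$ with the following property. Every nonnegative $f\in C_c(D-s)$ is a uniform limit of members of the sequence, both from above and from below, with supports in a common compact set. Such a sequence exists by separability.

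Fix also a weakly dense sequence of distributions of SPPs on $D$, and write $G^Q$ for the Laplace functional under $Q$. Let $\widehat P_D$ be the first member of this sequence that comes within $1/R$ of the infimum of
$$
\delta_R(Q)=\sum_i2^{-i}|\widehat G_{f_i}(s)-G^Q_{f_i}(s)| .
$$

**Theorem 5.** *Let $N\in\mathscr A(\ell,a)$ with $a>d-2$, and let $R\to\infty$.*

*(i) For every $s$ and $f\in\mathscr F_\ell$, almost surely $\widehat G_f(s)\to G_f(s)$ and $\widehat\lambda_f(s)\to\lambda_f(s)$.*

*(ii) For every ball $D$ of radius $\ell$, almost surely $\widehat P_D$ converges weakly to the distribution of $N$ in $D$.*

*(iii) If for every $\ell$ there is $a>d-2$ with $N\in\mathscr A(\ell,a)$, then almost surely $\widehat P_{\mathbb R^d}$ converges weakly to the distribution of $N$.*

**Proof:** The probabilities in Theorem 4 are summable over powers of two. By the Borel–Cantelli lemma, the errors of $\widehat G_f(s)$ and $\widehat G_{\varepsilon f}(s)$ are almost surely $O(h)$. Since $G_{\varepsilon f}$ is bounded away from zero,
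$$
\widehat\lambda_f(s)=-\varepsilon^{-1}\log G_{\varepsilon f}(s)+O(h/\varepsilon).\tag{10}
$$
The first term tends to $\lambda_f(s)$ because this mean is finite. This proves (i).

Let $P$ be the distribution in (ii) or (iii). Part (i) applies to every $f_i$, so $\delta_R(P)\to0$ almost surely. As $\delta_R$ is weakly continuous, $\delta_R(\widehat P_D)\le\delta_R(P)+1/R$. Hence the Laplace functional of $\widehat P_D$ converges to that of $P$ at each $f_i$. Monotonicity in $f$ and approximation from both sides extend this to all nonnegative continuous functions with compact support. Weak convergence follows. $\diamondsuit$

## 5 Sharpness

We now show that $d-2$ cannot be lowered. We construct a component that contains random corridors of reduced intensity along entire lines. These can be confused with a deterministic corridor in another component. Infinite corridors would normally destroy mixing, because their distant parts reveal their nearby parts. We prevent this by adding many corridors that stop on the way in, so that the conditional distribution in a ball remains exactly Poisson.

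**Theorem 6.** *Let $d\ge3$, $\ell>0$ and $0<a<d-2$. There are an SPP $N_2$, substationary in a line, and a family of substationary Poisson processes $N_1$ with intensities at most one, with the following properties.*

*(i) $N_2$ is homogeneous Poisson in every ball of radius $\ell$, and $\alpha_{N_2}(\ell,m)=O(m^{-a})$. Thus all the independent sums $N_1+N_2$ belong to $\mathscr A(\ell,a)$.*

*(ii) There is $a'>0$ such that $\alpha_{N_2}(\ell',m)=O(m^{-a'})$ for every radius $\ell'$.*

*(iii) The intensity of each sum is constant on $B(0,1/2)$, but no sequence of estimators of this constant is consistent in probability throughout the family. The same holds for the distribution in any ball centered at the origin.*

**Proof:** *Step 1: construction.* Fix a unit vector $v$, and let $\rho(s)$ be the distance from $s$ to the axis $\mathbb Rv$. A pair $g=(z,e)$, with $z\in\mathbb R$, $|e|=1$ and $|e\cdot v|\le1/2$, represents the line $zv+\mathbb Re$. Let $\mathcal T_g$ be the open tube of radius one around this line. Let $\nu$ be the product of Lebesgue measure in $z$ and the uniform probability measure on the permitted $e$.

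A *filling* of $\mathcal T_g$ is obtained by sampling a unit Poisson process in
$$
\{s\in\mathcal T_g:0\le(s-zv)\cdot e<3\ell\}
$$
and repeating it with period $3\ell e$. Its restriction to the intersection of $\mathcal T_g$ with any ball of radius $\ell$ is unit Poisson. It is empty with a probability $p\in(0,1)$ that does not depend on $g$.

Choose $b\ge2$ with $b^{d-2-a}\ge1/p$. Divide space into the shells $S_0=\{\rho<b\}$ and $S_i=\{b^i\le\rho<b^{i+1}\}$, $i\ge1$. Let $\Xi$ be a Poisson process of lines with levels $-1,0,1,\dots$, specified as follows.

* Lines of level $-1$ have mean measure $p\nu$.
* Lines of level $i\ge0$ have mean measure $(1-p)p^{-i}\nu$. Each carries an independent filling conditioned to be nonempty.

A line is *active* in $S_i$ if its level is at most $i$. Its *content* in $S_i$ is its filling restricted to $S_i$ if its level equals $i$, and is empty if its level is smaller.

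The lines active in $S_i$ have mean measure $p^{-i}\nu$, and each has level below $i$ with probability $p$. Consequently, given the positions of these lines, their contents in $S_i$ are distributed as the restrictions of independent *unconditioned* fillings.

Let $\kappa(s)$ be the number of tubes containing $s$ whose lines are active in the shell of $s$. Let $K$ be an integer, chosen in Step 4. Let $\Pi$ be an independent unit Poisson process on $\mathbb R^d\times[0,K]$, whose last coordinate is regarded as a mark. Define $N_2$ by two rules.

* On $\{\kappa\le K\}$, take the contents of all active lines, together with the points $s$ of $\Pi$ whose marks are at most $K-\kappa(s)$.
* On $\{\kappa>K\}$, take all points of $\Pi$.

The construction is invariant in distribution along $v$.

*Step 2: two bounds on dependence.* Fix $\ell'$ and a ball $B=B(s,\ell')$. Constants in this step may depend on $\ell'$ and $b$, but not on $K$. Let $q$ be the largest index of a shell meeting $B$, so that $b^q\asymp1+\rho(s)$.

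If $\mathcal T_g$ meets $B$, then $z$ lies in an interval of length $Cb^q$. For each such $z$, the direction $e$ lies in two caps of radius $Cb^{-q}$. Hence the number of lines of level at most $q$ whose tubes meet $B$ is Poisson with mean at most
$$
Cp^{-q}b^{-q(d-2)}\le Cb^{-aq}.\tag{11}
$$
In particular, $N_2$ is locally finite. If there are no such lines, then $N_2$ agrees in $B$ with the projection of $\Pi$. The restriction of $\Pi$ to $B\times[0,K]$ is independent of $N_2$ outside $B$. Thus the strong mixing coefficient between $B$ and its complement is at most $Cb^{-aq}$.

For $i\ge0$, let $\mathcal G_i$ be generated by the following data:

* the positions of all lines of level at most $i$;
* the positions, levels and fillings of all lines whose level exceeds $i$ or whose tube misses $B$;
* the points of $\Pi$ located outside $B\cap(S_0\cup\dots\cup S_i)$.

These $\sigma$-fields decrease as $i$ increases. Since $|e\cdot v|\le1/2$, the part of a tube in $S_0\cup\dots\cup S_i$ has diameter at most $Cb^i$. Therefore, for a constant $C_1$,
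$$
N_2\text{ outside }B(s,C_1b^i)\text{ is }\mathcal G_i\text{-measurable}.\tag{12}
$$

*Step 3: mixing.* Take $\ell'=\ell$ and $i\le q$. Given $\mathcal G_i$, the function $\kappa$ is known on $S_i$, and $N_2$ is known on all higher shells. The contents of the active lines are conditionally independent, and each is unit Poisson on its part of $B\cap S_i$. Together with $\Pi$, they make $N_2$ conditionally Poisson with intensity $K$ on $B\cap S_i$.

Apply this for $i=q,q-1,\dots,0$. It follows that $N_2$ is Poisson with intensity $K$ on $B$ and is independent of $\mathcal G_q$ there. If $m\ge C_1b^q$, the mixing coefficient at $s$ is zero by (12). Otherwise, Step 2 bounds it by $Cb^{-aq}\le Cm^{-a}$. This proves (i).

For (ii), let $\ell'$ be arbitrary and let $m$ be large. If $b^q\ge\sqrt m$, Step 2 gives the bound $Cm^{-a/2}$. Otherwise, take the largest $i$ with $C_1b^i\le m$. Then $i\ge q$ and $b^{i-q}\ge\sqrt m/C$.

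Let $\eta_i$ be the process of positions of the lines of level at most $i$ whose tubes meet $B$. For an event $U$ determined by $N_2$ in $B$, we have $\mathrm P(U\mid\mathcal G_q)=\varphi(\eta_q)$ with $0\le\varphi\le1$. Given $\mathcal G_i$, the process $\eta_q$ is an independent thinning of $\eta_i$ with retention probability $p^{i-q}$.

Put $r=\lfloor p^{q-i}\rfloor$. By independent coloring, split $\eta_i$ into $r$ independent copies $\eta^{(1)},\dots,\eta^{(r)}$ of $\eta_q$ and a remainder. Symmetry gives
$$
\mathrm P(U\mid\mathcal G_i)=\mathrm E\Big\{\frac1r\sum_{j=1}^r\varphi(\eta^{(j)})\ \Big|\ \eta_i\Big\},
$$
whose variance is at most $1/r$. By (12), the mixing coefficient at $s$ is at most $r^{-1/2}$. This proves (ii) with $a'=\min\{a/2,\ \log(1/p)/(4\log b)\}$.

*Step 4: failure of estimation.* Let $E_g$ be the event that $\kappa\le K-1$ throughout $\mathcal T_g$. Cover this tube by the balls $B(zv+je,2)$, $j\in\mathbb Z$. A Poisson variable with mean $\theta$ is at least $K$ with probability at most $\theta^K/K!$. By (11),
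$$
\mathrm P(E_g^c)\le\frac{C^K}{K!}\sum_{j\in\mathbb Z}(1+|j|)^{-aK}.
$$
Choose $K$ so large that the right side is at most $1/2$.

Let $N_1^0$ be unit Poisson. For $|z|\le1/2$, let $N_1^g$ be Poisson with intensity $1-1_{\mathcal T_g}$, which is substationary in $\mathbb Re$. Denote the distributions of the corresponding sums by $P_0$ and $P_g$. On $B(0,1/2)$, their intensities are $K+1$ and $K$, respectively.

Let $Q_\Xi$ be the conditional distribution of $N_1^0+N_2$ given $\Xi$. On $E_g$, adding the line $g$ to $\Xi$ at level $-1$ leaves all contents unchanged and lowers the conditional Poisson intensity by one on $\mathcal T_g$. Replacing $N_1^0$ by $N_1^g$ has exactly the same effect. Thus, on $E_g$, the conditional distribution of $N_1^g+N_2$ is $Q_{\Xi+\delta_{(g,-1)}}$.

Let $X$ be the number of lines of level $-1$ with $|z|\le1/2$. For any measurable set $U$ of patterns, the Mecke equation and the Cauchy–Schwarz inequality give
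$$
p\int_{|z|\le1/2}\Big\{P_g(U)-\frac12\Big\}\nu(dg)\le\mathrm E\{XQ_\Xi(U)\}\le(\mathrm EX^2)^{1/2}P_0(U)^{1/2}.\tag{13}
$$
A consistent estimator would provide sets $U_R$ with $P_0(U_R)\to0$ and $P_g(U_R)\to1$ for every $g$. The left side of (13) would tend to $p/2$ and the right side to zero, which is impossible.

In a sufficiently small ball around the origin, the sums are Poisson with intensity $K+1$ or $K$. A consistent estimator of the local distribution would therefore also provide such sets $U_R$. This proves (iii). $\diamondsuit$

The construction also shows that Theorem 5 needs substationarity of the component distributions. Substationarity of their intensities alone is not enough, even in the plane.

**Corollary 1.** *Let $d\ge2$, $\ell>0$ and $0<a<d-1$. Suppose that Definition 2 is weakened to require only that the intensity of each component be constant along a line. Then no estimator of the intensity is consistent throughout the resulting class.*

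**Proof:** Repeat the construction with $\rho(s)=|s|$ and with lines through the origin. Let $\nu$ be the uniform probability measure on directions, and choose $b^{d-1-a}\ge1/p$. The left side of (11) becomes $Cp^{-q}b^{-q(d-1)}$, and the rest of the proof is unchanged. The process $N_2$ still has constant intensity $K$. $\diamondsuit$

## 6 Application to Planar Patterns

For $d=2$, Theorem 5 holds for every $a>0$. We now show that the directional trends can also be separated.

Merge components whose vectors $v_j$ are parallel. Number the resulting components so that exactly the first $J_0$ have mean measures that are not multiples of Lebesgue measure. Write $\lambda_{f,j}$ and $G_{f,j}$ for the quantities associated with the $j$th component.

In this section, we compute (8) and (9) on the grid $h\mathbb Z^2$ and extend them by the nearest grid point. Put
$$
f_0(x)=\prod_{i=1}^2(1-2|x_i|/\ell)_+^2,\qquad\psi=\lambda_{f_0},\qquad\widehat\psi=\widehat\lambda_{f_0},
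$$
and let $\Delta_u\varphi(x)=\varphi(x+u)-\varphi(x)$.

Fix a finite $R^{-2}$-net of the unit circle. A list $(e_1,\dots,e_q)$ from this net, with $1\le q\le\log R$, is *accepted* if
$$
|\Delta_{\tau_1e_1}\cdots\Delta_{\tau_qe_q}\widehat\psi(x)|\le(\log R)^{-1/2}\tag{14}
$$
for all $|x|\le\log R$ and all $\tau$ of the following form. Every coordinate lies in $[-1,1]$, except possibly one, which is a power of two between $1$ and $R/4$. The empty list is accepted if $|\widehat\psi(x)-\widehat\psi(0)|\le(\log R)^{-1/2}$ for all $|x|\le\log R$.

Let $(\widehat e_1,\dots,\widehat e_{\widehat J})$ be a shortest accepted list, with ties broken in a fixed order. Take the empty list if none is accepted.

**Theorem 7.** *Let $d=2$ and $N\in\mathscr A(\ell,a)$ with $a>0$. Assume that $\sup_s\mathrm EN(B(s,1))^2<\infty$. Then the following hold almost surely.*

*(i) $\widehat J=J_0$ for all sufficiently large $R$.*

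*(ii) After relabeling and changing signs, $R|\widehat e_j-v_j|\to0$ for every $j\le J_0$.*

*(iii) For each fixed $s$, $f\in\mathscr F_\ell$ and $j\le J_0$,*
$$
\frac1{2\log R}\int_{-\log R}^{\log R}\{\widehat\lambda_f(s+\tau\widehat e_j)-\widehat\lambda_f(\tau\widehat e_j)\}d\tau\longrightarrow\lambda_{f,j}(s)-\lambda_{f,j}(0).
$$
*With $\log\widehat G_f$ in place of $\widehat\lambda_f$, the limit is $\log\{G_{f,j}(s)/G_{f,j}(0)\}$.*

**Proof:** Let $D_R$ be the union of the discs of radius $2\log R$ centered at $0$ and at the points $\pm2^iv_j$, where $j\le J_0$ and $1\le2^i\le R/4$. The number of grid points needed on $D_R$ is bounded by a power of $\log R$. For a nonnegative random variable $X$ with a finite second moment,
$$
0\le\mathrm EX+\varepsilon^{-1}\log\mathrm Ee^{-\varepsilon X}\le\varepsilon\,\mathrm EX^2/2 .
$$
Combine this with (10), Theorem 4 and the Borel–Cantelli lemma. For each fixed $f$, almost surely
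$$
\sup_{D_R}\big\{|\widehat\lambda_f-\lambda_f|+|\log\widehat G_f-\log G_f|\big\}=O(1/\log R).\tag{15}
$$
The rest of the argument is deterministic.

Write $\psi=c+\sum_{j\le J_0}\psi_j$, where $\psi_j=\lambda_{f_0,j}$ is bounded, Lipschitz and constant along $v_j$. The Fourier transform of $(1-|x|)_+^2$ is $4(\xi-\sin\xi)/\xi^3>0$, so that of $f_0$ has no zeros. Apply Wiener's theorem after smoothing the $j$th mean measure by an arbitrary function in $C_c$. It shows that a constant $\psi_j$ would force this measure to be a multiple of Lebesgue measure. Hence $\psi_j$ is not constant for $j\le J_0$.

We will use the following consequence, with derivatives taken in the sense of distributions:
$$
\text{if }j\le J_0\text{ and no unit vector }u_i\text{ is parallel to }v_j,\text{ then }\partial_{u_1}\cd\cdots\partial_{u_q}\psi\text{ is not constant.}\tag{16}
$$
Here $q=0$ is allowed. To prove (16), suppose that the derivative is constant. Differentiate along every $v_i$ with $i\le J_0$, $i\ne j$, and once more along the normal to $v_j$. All terms other than $\psi_j$ vanish, so some derivative of the one-dimensional profile of $\psi_j$ is zero. This profile is then a bounded polynomial and hence constant, a contradiction.

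*Proof of (i).* The net points nearest to $v_1,\dots,v_{J_0}$ form an accepted list for large $R$. Indeed, the exact directions annihilate $\psi$, and rounding them costs $O(1/R)$. All evaluation points lie in $D_R$, so (15) applies. If $J_0=0$, the empty list is accepted. Thus $\widehat J\le J_0$ eventually.

Consider a subsequence along which $\widehat J=q$ and the selected list converges to $(e_1^*,\dots,e_q^*)$. If $q=0$, then $\psi$ is constant, and (16) gives $J_0=0$. Otherwise, (14) and (15) give $\Delta_{\tau_1e_1^*}\cdots\Delta_{\tau_qe_q^*}\psi=0$ for all $\tau\in[-1,1]^q$. Hence $\partial_{e_1^*}\cdots\partial_{e_q^*}\psi=0$. By (16), every $v_j$ with $j\le J_0$ is parallel to some $e_i^*$. This proves (i), and also proves that the estimated lines converge to the true ones.

*Proof of (ii).* Suppose that the claim fails for some $j$. Pass to a subsequence and choose the labels and the signs of the $v_i$ so that $\widehat e_i\to v_i$ for all $i$, while $\theta=\operatorname{dist}(\widehat e_j,\mathbb Rv_j)$ satisfies $R\theta\ge c_0>0$.

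Fix $0<z\le\min(1,c_0/4)$. Since $\theta\to0$, for large $R$ there is a power of two $\tau_j\in[1,R/4]$ with $z/2<\tau_j\theta\le z$. The point $\tau_j\widehat e_j$ is within $2z$ of $\tau_jv_j$, so (15) applies in (14). Along a further subsequence, the component of $\tau_j\widehat e_j$ normal to $v_j$ converges to a vector $y$ with $z/2\le|y|\le z$.

Fix $\tau_i\in[-1,1]$ for $i\ne j$, and put
$$
\Psi=\prod_{i\le J_0,\ i\ne j}\Delta_{\tau_iv_i}\psi .
$$
This function is constant along $v_j$. Because $\psi$ is globally Lipschitz, we may replace $\widehat e_i$ by $v_i$ for $i\ne j$ at a cost of $o(1)$. Passing to the limit in (14) then gives $\Psi(x+y)=\Psi(x)$ for every $x$.

Since $z$ can be arbitrarily small, $\Psi$ has arbitrarily small nonzero periods normal to $v_j$. It is therefore constant. Dividing by $\prod_{i\ne j}\tau_i$ and letting these coordinates tend to zero contradicts (16).

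*Proof of (iii).* By (15) and (ii), we may replace $\widehat\lambda_f$ by $\lambda_f$ and $\widehat e_j$ by $v_j$. The $j$th component contributes exactly the stated limit. For $i\ne j$, write $s=c_iv_j+c_i'v_i$. Then
$$
\lambda_{f,i}(s+\tau v_j)=\lambda_{f,i}((\tau+c_i)v_j).
$$
The two integrals for this component cancel except on two intervals of fixed length, so its contribution is $O(1/\log R)$. By (3), the same argument applies to $\log G_f=\sum_i\log G_{f,i}$. $\diamondsuit$

A normalization such as the one in (iii) is unavoidable. An independent homogeneous Poisson summand can be moved from one component to another without changing the superposition.

## 7 Discussion

For independent components with bounded local means, the additive model proposed in [19] makes nonparametric inference possible for processes with no shift invariance. Above the mixing exponent $d-2$, one pattern determines both the intensity and the local dependence structure. Below it, a random feature of one component can imitate a deterministic feature of another.

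Some bound on the growth of the mean is also necessary. The planar Poisson intensities $e^{|x|}$ and $e^{|x|}+1\{|y|<1\}$ are both additive. Their square roots differ by a square integrable function, so the two distributions are not mutually singular and cannot be distinguished consistently.

Several questions remain open. We have not settled the case $a=d-2$, or the planar case with mixing but no rate. The sharp exponent refers to mixing at a fixed, arbitrarily large radius. If a common exponent is required at all radii, we prove that $a>d-2$ suffices and that, for $d\ge3$, some positive exponents do not. We have separated the components only in the plane. Finally, (8) searches over many lists of directions and is designed to establish consistency. Efficient computation and optimal rates are not addressed here.
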